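\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\row}[1]{\|#1\|_{\mathrm{row}}}
\newcommand{\col}[1]{\|#1\|_{\mathrm{col}}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\title{Matrix Completion in Near-Verification Time without Incoherence}
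\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a rank-$r$ matrix $M\in\R^{m\times n}$, $m\ge n$, from uniformly random entries of $M+N$, where $N$ is any fixed matrix with $\fro{N}\le\Delta$. For $(\alpha,\beta)$-regular row and column spans, Kelner, Li, Liu, Sidford and Tian obtain error $r^{1.5+o(1)}\beta^{-9}\Delta$ from about $mr^{1+o(1)}\alpha^{-2}\beta^{-2}$ samples, in about $mr^{2+o(1)}\alpha^{-3}\beta^{-4}$ time. We obtain error $O(\beta^{-2}\Delta)$ from $\tO(mr/\alpha)$ samples in $\tO(mr^2/\alpha)$ time. The error is optimal up to a constant, and the sample complexity up to logarithms.

This is a case of a more general theorem. It assumes only that some unknown rescaling of the rows and columns makes $M$ incoherent, and the distortion of the rescaling affects samples and time only through logarithms. The assumption is also necessary. As a result, if any estimator, however slow, can stably recover a given matrix from $k$ random entries, then our algorithm recovers it to high precision from $\tO(k)$ noiseless entries in $\tO(kr)$ time. Up to logarithms, this is the cost of checking a factorization against the entries one at a time.
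\end{abstract}

\section{Introduction}

In matrix completion, we see a small random set of entries of a low-rank matrix $M\in\R^{m\times n}$, possibly with noise, and must estimate the rest. An algorithm is judged by the matrices it handles, the number of entries it needs, its running time, and the factor by which it amplifies noise. This paper improves the main theorem of Kelner, Li, Liu, Sidford and Tian \cite{KLLST23} in all four respects.

\paragraph{Structural assumptions.} A matrix with one nonzero entry cannot be completed, so a rank bound is not enough. The usual additional hypothesis is incoherence \cite{CR09}. An $r$-dimensional subspace $\cV\subseteq\R^d$ is \emph{$\mu$-incoherent} if every row of an orthonormal basis has squared norm at most $\mu r/d$. One heavy coordinate violates this condition, even when it does not obstruct recovery.

An alternative was proposed in \cite{KLLST23}. The subspace $\cV$ is \emph{$(\alpha,\beta)$-regular} if every $v\in\cV$ still has norm at least $\beta\|v\|_2$ after any $\alpha d$ coordinates are deleted. It is \emph{$(\alpha,\beta,\mu)$-standard} if, in addition, all but $\alpha d/3$ rows of an orthonormal basis have squared norm at most $\mu r/d$. A regular subspace is standard with $\mu=3/\alpha$, and it can be highly coherent.

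\paragraph{Performance of matrix completion algorithms.} Comparing a rank-$r$ factorization with $k$ observed entries, one at a time, takes $O(kr)$ operations. Following \cite{KLLST23}, we call this \emph{verification time}. For $m\ge n$, standard spans, and noise of Frobenius norm $\Delta$, Theorem 3 of \cite{KLLST23} gives\footnote{$\tO$ hides factors polylogarithmic in $m$, $1/\beta$, the inverse failure probability, and the inverse relative accuracy.}
\begin{equation}\label{eq:old}
\tO\Big(\frac{mr^{1+o(1)}\mu}{\alpha\beta^{2+o(1)}}\Big)\text{ samples},\qquad
\tO\Big(\frac{mr^{2+o(1)}\mu^2}{\alpha\beta^{4+o(1)}}\Big)\text{ time},\qquad
\text{error }\frac{r^{1.5+o(1)}}{\beta^9}\Delta .
\end{equation}
For incoherent matrices without noise, near-optimal sample complexity has since been achieved in near-verification time \cite{CLY26,Har26b}. Those results do not cover regular subspaces, for which \eqref{eq:old} is, to our knowledge, still the best guarantee for a fast algorithm. This leaves three questions.
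\begin{enumerate}
\item What is the right dependence on $r,\alpha,\beta,\mu$ in \eqref{eq:old}?
\item Which matrices can be completed in near-verification time, from nearly as few entries as any method needs?
\item When the whole matrix cannot be recovered, how cheaply can most of it be?
\end{enumerate}

\subsection{Our results}

A \emph{weighting} is a diagonal matrix $H$ with $0\preceq H\preceq I$. Our assumption is that some weighting makes the subspace incoherent without collapsing it.

\begin{definition}[Balanceable subspace]\label{def:bal}
A subspace $\cV\subseteq\R^d$ is \emph{$(q,\beta)$-balanceable} if there is a weighting $H$ such that every $v\in\cV$ satisfies
\[
\|Hv\|_\infty^2\le q\|Hv\|_2^2\qquad\text{and}\qquad \|Hv\|_2\ge\beta\|v\|_2 .
\]
\end{definition}

\begin{theorem}[informal, see Theorem~\ref{thm:main}]\label{thm:informal}
Let $m\ge n$, let $M\in\R^{m\times n}$ have rank $r$ and $(q,\beta)$-balanceable row and column spans, and let $\fro{N}\le\Delta$. An algorithm that is not told the weightings uses $\tO(qmn)$ random entries of $M+N$ and $\tO(qmnr)$ time, and with high probability returns a factored matrix $\widehat M$ of rank at most $r$ with
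\[\fro{\widehat M-M}=O(\Delta/\beta^2).\]
\end{theorem}

\paragraph{Regular and standard subspaces.} Standard spans are $(q,\beta)$-balanceable with $q=\frac rn\min(\frac2\alpha,\frac{\mu}{\beta^2})$. So the product of $1/\alpha$ and $\mu/\beta^2$ in the sample bound of \eqref{eq:old} becomes their minimum. The $r^{o(1)}$ factors disappear, and the error no longer depends on the rank (Corollary~\ref{cor:standard} and Table~\ref{tab}). For regular spans, Proposition~\ref{prop:lower} shows that $\Omega(mr/\alpha)$ samples and error $\Omega(\Delta/\beta^2)$ are unavoidable. This settles Question 1 for their sample complexity and error.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|c|c|c|}
\hline
Spans & Algorithm & Samples & Time & Error\\ \hline
incoherent & \cite{CLY26,Har26b} & $\mu mr$ & $\mu mr^2$ & noiseless\\ \hline
regular & \cite{KLLST23} & $mr/(\alpha^2\beta^2)$ & $mr^2/(\alpha^3\beta^4)$ & $r^{1.5}\Delta/\beta^9$\\
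regular & Corollary~\ref{cor:standard} & $mr/\alpha$ & $mr^2/\alpha$ & $\Delta/\beta^2$\\ \hline
standard & \cite{KLLST23} & $mr\mu/(\alpha\beta^2)$ & $mr^2\mu^2/(\alpha\beta^4)$ & $r^{1.5}\Delta/\beta^9$\\
standard & Corollary~\ref{cor:standard} & $mr\min(\frac1\alpha,\frac\mu{\beta^2})$ & $mr^2\min(\frac1\alpha,\frac\mu{\beta^2})$ & $\Delta/\beta^2$\\ \hline
balanceable & Theorem~\ref{thm:main} & $qmn$ & $qmnr$ & $\Delta/\beta^2$\\ \hline
\end{tabular}
\caption{Logarithms are omitted from samples and time, and $(r/\beta)^{o(1)}$ factors from the rows for \cite{KLLST23}. Our error bounds omit only a universal constant. The bounds of \cite{CLY26} are for $m=n$.}\label{tab}
\end{table}

\paragraph{Every recoverable matrix.} Suppose some estimator can recover $M$ from entries revealed with probability $p$, while amplifying noise by at most $\Gamma$. It may be tailored to $M$ and take unlimited time (Definition~\ref{def:rec}). We show that the spans of $M$ are then $(32p,\beta)$-balanceable with $\log(1/\beta)=O(\log(2r)\log(m\Gamma))$. The cost of our algorithm is polylogarithmic in $1/\beta$, so we get an answer to Question 2.

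\begin{theorem}[informal, see Corollary~\ref{cor:instance}]
Every such $M$ can be recovered to high precision from $\tO(pmn)$ noiseless entries in $\tO(pmnr)$ time, where $\tO$ also hides powers of $\log\Gamma$.
\end{theorem}

\paragraph{Partial matrix completion.} With only a rank bound, \cite[Theorem 1]{KLLST23} recovers $99\%$ of the rows and columns from $m^{1+o(1)}r$ entries, with an output of rank $rm^{o(1)}$. The first half of our algorithm removes these overheads, which addresses Question 3.

\begin{theorem}[informal, see Corollary~\ref{cor:partial}]
For every rank-$r$ matrix $M$, using $\tO(mr/\gamma)$ entries of $M+N$ and $\tO(mr^2/\gamma)$ time, we can find a matrix of rank $O(r)$ that is $O(\Delta)$-close to $M$ outside $\gamma n$ rows and $\gamma n$ columns.
\end{theorem}

\paragraph{Limitations.} As in \cite{KLLST23}, the noise is fixed before sampling, the parameters are inputs, and the sample complexity grows with the logarithm of the accuracy. For noiseless incoherent matrices, \cite{Har26b} has fewer logarithms than we do. We prove no lower bound on time beyond the number of samples.

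\subsection{Related work}

Under incoherence, nuclear norm minimization needs nearly the fewest possible samples \cite{CR09,CT10,Gro11,DC20}, and the last extra logarithm was recently removed \cite{Har26a,Yan26}. The classical analysis of arbitrary noise for this method loses a polynomial in the dimension \cite{CP10}. Fast iterative methods long needed higher powers of $r$; see \cite{JN15}, and \cite{KLLST24} for semi-random observations. Cai, Lu and You \cite{CLY26} reached $\tO(\mu nr)$ samples and $\tO(\mu nr^2)$ time by thresholding singular values at geometrically decreasing levels. Hariri \cite{Har26b} reached $O(\mu nr\log n)$ samples with no dependence on the condition number. Our spectral step is of the same kind as theirs. The new difficulty is that its input is not incoherent.

Chen, Bhojanapalli, Sanghavi and Ward \cite{CBSW15} complete coherent matrices by sampling according to leverage scores, and observe that row and column weights can align the scores with a given sampling distribution. Wang, Zhang and Zhang \cite{WZZ14} propose learning such weights from uniform samples, which is the idea closest to ours. They prove additive $\epsilon$ estimates of the scores from $O(\kappa^2mr^2/\epsilon^2)$ entries, where $\kappa$ is the condition number, and evaluate the resulting completion method experimentally. For a fully known matrix, flattening leverage scores by row scaling is the subject of the Forster transform \cite{For02,JLT25} and of the reweighting theorem of Cohen et al.\ \cite{CLMMPS15}.

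From \cite{KLLST23} we take the plan of partial completion followed by repair. We also take the clipping of residuals, the detection of heavy rows from samples, the use of row- and column-sparse errors, and the final boosting step. Other borrowed tools are credited where they appear.

\subsection{Overview of approach}

\paragraph{Partial completion with weights.} Let $A=M+N$. The method of \cite{KLLST23} drops rows and columns with large residuals, and bounds how many are dropped. We scale such rows down instead, and bound each weight from below. Call a weighting $H$ \emph{admissible} at scale $\lambda$ if $HA/\lambda$ has ridge leverage scores $O(q)$. Our main invariant is that \emph{the algorithm's weights dominate every admissible weighting}. In other words, the algorithm never shrinks a row more than it must.

The residual can have huge entries that no sample reveals, but our weights keep them sparse in every row and column. A sparse vector has small correlation with an incoherent subspace, the principle behind sparse plus low-rank decomposition \cite{CSPW11}. Using this, we show that the whole residual, hidden entries included, contracts when measured in any admissible weighting. The invariant also keeps the rank of the iterate at $O(r)$. Growth of the rank was the source of the subpolynomial factors in \cite{KLLST23}.

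\paragraph{From partial completion to full completion.} At each scale we have incoherent singular vectors for the weighted matrix. We regress the unweighted rows and columns on them and combine the two results by a CUR-type formula. Each side loses a factor $1/\beta$, so without noise the operator norm error is $O(\lambda/\beta^2)$.

\paragraph{Robust matrix completion.} Stopping at $\lambda\approx\Delta$ would give Frobenius error $O(\sqrt r\Delta/\beta^2)$. At smaller scales, noise can force down the weights of rows that carry a whole direction of $M$. We show that this spoils only $O(k_\lambda)$ directions, where $\sum_\lambda\lambda^2k_\lambda=O(\Delta^2)$. We therefore continue to $\lambda=\Delta/\sqrt r$ and merge the estimates from the different scales, rejecting each correction that is too large for its scale. This removes the dependence on $r$.

\section{Preliminaries}\label{sec:prelim}

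\paragraph{General notation.} Throughout, $A=M+N\in\R^{m\times n}$ with $m\ge\max(n,3)$, $\rank M\le r$, $\fro{N}\le\Delta$ and $\Delta>0$. We take $q\in[r/n,1]$, $\beta\in(0,1]$ and $\delta\in(0,1)$. Until Section~\ref{sec:algos} we are given $\sigma\ge\max(\fro{A},\Delta)$. Set
\[
\Lambda=\log\frac{m\sigma}{\Delta},\quad \Psi=\log\frac{m\Lambda}{\delta},\qquad
\eta=10^{-4},\quad \rho=\frac{5\sqrt q}{\eta},\quad \tau=\frac{\rho^2}{\eta},\quad s=\frac{\rho^2}{\tau^2}=\frac{\eta^2}{\rho^2}.
\]
Constants in $O(\cdot)$ are universal. We count exact real operations, and charge $O(k^3)$ for the SVD of a $k\times k$ matrix. Low-rank matrices are stored in factored form. Every statement about rows is also used for columns, by transposition.

\paragraph{Matrices.} We write $\row{X}$ and $\col{X}$ for the largest Euclidean norm of a row and of a column. The map $\clip$ projects every entry onto $[-\tau,\tau]$. A matrix is \emph{$s$-sparse} if each row and each column has at most $s$ nonzero entries. If $S$ is $s$-sparse, then for all $V$,
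\begin{equation}\label{eq:sparse}
\op{S}\le\sqrt s\,\row{S},\qquad \row{SV}\le\sqrt s\,\row{S}\row{V}.
\end{equation}
The first bound follows from $\|S^\top x\|_2^2\le s\sum_{i,j}x_i^2S_{ij}^2$. The second holds because each row of $S$ has $\ell_1$ norm at most $\sqrt s\row{S}$.

\paragraph{Observation model.} Observing at \emph{rate} $p$ means seeing each entry of $A$ independently with probability $p$. A \emph{batch} is an independent observation at rate $p_0=\min(1,Cq\Psi)$, where the large constant $C$ is chosen after all others. One observation at rate $\min(1,Kp_0)$ simulates $K$ batches \cite[Lemma 1]{KLLST23}. We write $\cS(X)$ for the matrix equal to $X_{ij}/p_0$ on the positions of a fresh batch, and zero elsewhere. If $p_0=1$, then $\cS(X)=X$ and all sampling estimates below are trivial.

``W.h.p.'' means with probability at least $1-e^{-c\Psi}$ given the past, for a constant $c$ that we can make as large as we wish. This allows a union bound over all steps within failure probability $\delta$. W.h.p.\ a batch has $O(qmn\Psi)$ entries, which we assume when bounding time.

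\paragraph{Ridge leverage scores.} For $X$ with rows $x_i$, define $\ell(X)=\max_i\ell_i(X)$, where
\[
\ell_i(X)=x_i^\top(X^\top X+I)^{-1}x_i=1-[(XX^\top+I)^{-1}]_{ii}=\max_{v\ne0}\frac{\langle x_i,v\rangle^2}{\|Xv\|_2^2+\|v\|_2^2}.
\]
The scores sum to $\sum_j\sigma_j(X)^2/(1+\sigma_j(X)^2)$.

\begin{lemma}\label{lem:lev}
For matrices of compatible sizes, the following hold.
\begin{enumerate}
\item[(a)] $\row{XY}\le\sqrt{\ell(X)}\,(\op{XY}+\op{Y})$.
\item[(b)] $\ell_i(XY)\le\max(1,\op{Y}^2)\,\ell_i(X)$.
\item[(c)] $\sqrt{\ell(X+Y)}\le\sqrt{\ell(X)}\,(1+\op{Y})+\row{Y}$.
\item[(d)] If $K\preceq W$ are weightings, then $K_{ii}^2\,\ell_i(WX)\le W_{ii}^2\,\ell_i(KX)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Use the variational formula. For (a) and (b), substitute $v=Yw$. For (c), if $\|(X+Y)v\|_2^2+\|v\|_2^2=1$, then $\|v\|_2\le1$ and $(\|Xv\|_2^2+\|v\|_2^2)^{1/2}\le1+\op{Y}$. For (d), use $\|WXv\|_2\ge\|KXv\|_2$.
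\end{proof}

The next lemma is a ridge version of the reweighting theorem of \cite{CLMMPS15}.

\begin{lemma}\label{lem:max}
For every $X$ and $u>0$, there is a weighting $H$ such that $\ell(HX)\le u$, and $\ell_i(HX)=u$ whenever $H_{ii}<1$.
\end{lemma}
\begin{proof}
Maximize the trace over the nonempty compact set of weightings with $\ell(HX)\le u$. Increasing $H_{ii}$ does not increase any other score. So a maximizer has no $i$ with both $H_{ii}<1$ and $\ell_i(HX)<u$.
\end{proof}

\paragraph{Subspaces.} Balanceability covers all the earlier assumptions.

\begin{lemma}\label{lem:classes}
Let $\cV\subseteq\R^d$ have dimension $r$. If it is $\mu$-incoherent, it is $(\frac{\mu r}d,1)$-balanceable. If it is $(\alpha,\beta)$-regular, it is $(\frac{2r}{\alpha d},\beta)$-balanceable. If it is $(\alpha,\beta,\mu)$-standard, it is also $(\frac{\mu r}{\beta^2d},\beta)$-balanceable.
\end{lemma}
\begin{proof}
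Let $B$ be an orthonormal basis. For the first claim take $H=I$. For the third, let $H$ indicate the rows of $B$ with squared norm at most $\mu r/d$. For the second, apply Lemma~\ref{lem:max} to $B/\beta$ with $u=r/(\alpha d)$. The scores sum to at most $r$, so at most $\alpha d$ weights differ from $1$. Regularity gives $\|HBx\|_2\ge\beta\|x\|_2$, and hence
\begin{equation}\label{eq:ridge}
\|HBx\|_\infty^2\le u\big(\|HBx\|_2^2+\beta^2\|x\|_2^2\big)\le2u\|HBx\|_2^2. \qedhere
\end{equation}
\end{proof}

\paragraph{Concentration.} We use scalar Chernoff bounds and the matrix Bernstein inequality \cite{Tro15} in the following form. Let $X_i$ be independent centered matrices of dimensions $O(m)$ with $\op{X_i}\le b$. Suppose $\sum_i\E X_iX_i^\top$ and $\sum_i\E X_i^\top X_i$ have operator norm at most $v$. Then w.h.p.\ $\op{\sum_iX_i}=O(\sqrt{v\Psi}+b\Psi)$.

\section{Partial matrix completion}\label{sec:partial}

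This section assumes nothing about the spans of $M$. We work at the scales $\lambda_t=2^{T-t}\Delta/\sqrt r$ for $0\le t\le T$. Here $T=O(\Lambda)$ is the least integer with $\lambda_0\ge C_1\sigma/\sqrt q$, and $C_1\ge1$ is a constant fixed in Section~\ref{ssec:fix}.

\begin{definition}
A row weighting $H$ is \emph{$\lambda$-admissible} if $\ell(HA/\lambda)\le25q=(\eta\rho)^2$. A column weighting is $\lambda$-admissible if the same holds with $A^\top$ in place of $A$.
\end{definition}

By Lemma~\ref{lem:lev}(b), an admissible weighting stays admissible at all larger scales. The main result of this section holds for all admissible weightings at once.

\begin{proposition}\label{prop:descent}
Algorithm~\ref{alg:descent} uses $O(\Lambda)$ batches and $O(qmnr\Psi\Lambda(\Lambda+\Psi))$ time. At each scale $\lambda=\lambda_t$, it outputs positive weightings $D,D'$ and an SVD $\bar L=U\Sigma V^\top$ of rank $O(r)$. With probability at least $1-\delta$, the following hold at every scale, where $\bar E=DAD'/\lambda-\bar L$.
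\begin{enumerate}
\item[(P1)] $\Sigma\succeq\frac18I$ and $\row{U},\row{V}\le100\rho$.
\item[(P2)] $\bar E=R+S$, where $\row{R},\col{R}\le5\rho$ and $S$ is $s$-sparse.
\item[(P3)] Every $\lambda$-admissible row weighting $H$ satisfies
\[H\preceq D,\qquad \op{HD^{-1}\bar E}\le1,\qquad \row{HD^{-1}\bar E}\le\rho.\]
The same holds for column weightings, with $D'$ and $\bar E^\top$.
\end{enumerate}
\end{proposition}

Section~\ref{ssec:reweight} gives two routines for lowering weights. Section~\ref{ssec:descent} combines them with a spectral step, and Section~\ref{ssec:pmc} deduces partial completion.

\subsection{Row and column reweighting}\label{ssec:reweight}

The first routine controls the clipped row norms of a residual $X$. From one batch $\Omega$, $\mathsf{Filter}(X)$ forms the functions
\[\widehat\phi_i(w)=\frac1{p_0}\sum_{j:(i,j)\in\Omega}\min(w^2X_{ij}^2,\tau^2).\]
It returns the weighting whose $i$th entry is the largest $w\le1$ with $\widehat\phi_i(w)\le\rho^2/2$. This number is positive, and is found by sorting the sampled entries of row $i$.

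\begin{lemma}\label{lem:filter}
For fixed $X$, w.h.p.\ $W=\mathsf{Filter}(X)$ satisfies $\row{\clip(WX)}\le\rho$, and $W\succeq K$ for every weighting $K$ with $\row{KX}\le\rho/2$.
\end{lemma}
\begin{proof}
Both $\widehat\phi_i$ and its mean $\phi_i$ are continuous and nondecreasing on $[0,1]$, and vanish at $0$. The summands lie in $[0,\tau^2/p_0]$, and $p_0\rho^2/\tau^2=p_0s$ is a large multiple of $\Psi$.

Let $w_1$ be the largest $w\le1$ with $\phi_i(w)\le\rho^2/4$. By Chernoff, w.h.p.\ $\widehat\phi_i(w_1)\le\rho^2/2$, so $W_{ii}\ge w_1\ge K_{ii}$. If $\phi_i(1)>\rho^2$, choose $w_2$ with $\phi_i(w_2)=\rho^2$. W.h.p.\ $\widehat\phi_i(w_2)>\rho^2/2$, so $W_{ii}<w_2$. In either case $\phi_i(W_{ii})\le\rho^2$.
\end{proof}

The second routine controls the scores of a known low-rank matrix. Lowering one weight can raise the other scores. We deal with this by reducing the ridge parameter gradually, a device used for sparsification in \cite{KLMMS14}. Given a positive weighting $W$, $\mathsf{Balance}(X,W)$ takes the least $j_0\ge0$ with $2^{-j_0}\op{X}\le\rho$. For $j=j_0,\dots,1$, it simultaneously halves every $W_{ii}$ for which $\ell_i(2^{-j}WX)>\rho^2/4$.

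\begin{lemma}\label{lem:balance}
For $X$ of rank $k$, $\mathsf{Balance}(X,W)$ takes $O(mk^2(j_0+1))$ time. Its output $W^+\preceq W$ satisfies $\ell(W^+X)\le\rho^2$, and $W^+\succeq K$ for every weighting $K\preceq W$ with $\ell(KX)\le\rho^2/16$.
\end{lemma}
\begin{proof}
Each step computes one SVD of a factored matrix. We claim that $Y=2^{-j}WX$ has $\ell(Y)\le\rho^2$ before step $j$, where $j=0$ denotes termination. This is clear for $j=j_0$. In passing from $j$ to $j-1$, rows of $Y$ with score above $\rho^2/4$ are unchanged, and the other rows double. So $Y^\top Y$ can only grow. Scores of the first kind therefore do not increase, and those of the second kind increase by a factor at most $4$. This proves the claim.

Suppose $K\preceq W$ at some step, and $W_{ii}$ is then halved. By Lemma~\ref{lem:lev}(b,d),
\[K_{ii}^2\rho^2/4\le K_{ii}^2\ell_i(WX)\le W_{ii}^2\ell_i(KX)\le W_{ii}^2\rho^2/16.\]
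Thus $K_{ii}\le W_{ii}/2$, and $K\preceq W$ still holds after the step.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:descent}}\label{ssec:descent}

We need two tools for the spectral step. The first is a form of subspace iteration, proved in Appendix~\ref{app:power}.

\begin{lemma}\label{lem:power}
Let $\sigma_{k+1}(X)\le\frac1{32}$, let $\kappa\ge\max(1,\op{X})$ be known, and let $\xi\in(0,1)$. There is a routine $\mathsf{Power}(X,k,\xi)$ with $O(\log(\kappa/\xi)+\Psi)$ rounds, each of which multiplies $X$ or $X^\top$ by $k$ vectors and uses $O(mk^2)$ further time. It returns an SVD $U\Sigma V^\top$ of rank at most $k$ such that w.h.p.
\[\Sigma\succeq\tfrac18I,\quad\op{X-U\Sigma V^\top}\le\tfrac14,\quad X^\top U=V\Sigma,\quad\op{XV-U\Sigma}\le\xi.\]
\end{lemma}

The second tool says that powers of the sampling error shrink row norms. Bounds of this type appear in \cite{EKYY13} and were applied to matrix completion in \cite{JN15}. We give a short leave-one-out proof, a technique used for this problem in \cite{DC20,CLY26}. The \emph{dilation} of $Z$ is $\cZ=\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$.

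\begin{lemma}\label{lem:powers}
Fix $G\in\R^{m\times n}$ with entries in $[-\tau,\tau]$ and $\row{G},\col{G}\le\rho$. Fix a square matrix $F$ of order $d=m+n$. Let $\cZ$ be the dilation of $Z=\cS(G)-G$. Then w.h.p.\ $\op{Z}\le\eta$, and $\row{\cZ^jF}\le\eta^j\row{F}$ for all $j\ge0$.
\end{lemma}
\begin{proof}
Put $\epsilon=\eta/5$. Bernstein's inequality with $b=\tau/p_0$ and $v=\rho^2/p_0$ gives $\op{\cZ}\le\epsilon$. Since $\op{F}\le\sqrt d\row{F}$, this settles all $j>\log_2d$.

Let $z_i$ be column $i$ of $\cZ$, and let $\cZ_i=\cZ-e_iz_i^\top-z_ie_i^\top$, which is $\cZ$ with row and column $i$ erased. The entries of $z_i$ are independent of each other and of $\cZ_i$. Conditioning on $\cZ_i$ and applying Bernstein's inequality, w.h.p.
\[\|z_i^\top\cZ_i^lF\|_2\le\epsilon\row{\cZ_i^lF}\qquad\text{for all $i$ and all $l\le\log_2d$.}\]
Let $b_l=\max_i\row{\cZ_i^lF}$. For $1\le j\le\log_2d$, telescoping gives
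\[
\op{(\cZ^j-\cZ_i^j)F}\le\sum_{l<j}\op{\cZ^{j-1-l}(e_iz_i^\top+z_ie_i^\top)\cZ_i^lF}\le c_j:=2\sum_{l<j}\epsilon^{j-l}b_l.
\]
Row $i$ of $\cZ_i^jF$ is zero, so $\row{\cZ^jF}\le c_j$, and consequently $b_j\le2c_j$. Induction gives $2c_j\le(5\epsilon)^jb_0$, and $b_0=\row{F}$.
\end{proof}

\begin{algo}[$\mathsf{Descent}$]\label{alg:descent}
Let $k$ be a large constant times $r$, and let $\xi=\eta\sqrt q$. Start from $D=I$, $D'=I$, $L=0$. For $t=0,\dots,T$, with $A_t=DAD'/\lambda_t$:
\begin{enumerate}
\item $\bar L=U\Sigma V^\top\gets\mathsf{Power}\big(L+\cS(\clip(A_t-L)),k,\xi\big)$. Output $(D,D',\bar L)$, and let $\bar E=A_t-\bar L$.
\item $W\gets\mathsf{Balance}(2\bar L,\mathsf{Filter}(2\bar E))$ and $W'\gets\mathsf{Balance}(2\bar L^\top,\mathsf{Filter}(2\bar E^\top))$.
\item $(D,D',L)\gets(WD,\;W'D',\;2W\bar LW')$.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
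At the start of iteration $t$, write $E=A_t-L$, $G=\clip(E)$ and $S=E-G$. We maintain the following invariants and their transposed versions.
\begin{enumerate}
\item[(I1)] $\ell(L)\le\rho^2$.
\item[(I2)] $\row{G}\le\rho$ and $\op{G}\le1$.
\item[(I3)] Every $\lambda_t$-admissible $H$ satisfies $H\preceq D$ and $\row{HD^{-1}E}\le\rho$.
\end{enumerate}
They hold at $t=0$, where $L=0$ and $\fro{E}\le\sqrt q\le\min(1,\rho)$. Assume they hold at $t$.

We have $|G_{ij}|=\tau$ on the support of $S$, so (I2) shows that $S$ is $s$-sparse. Let $B=L+G=A_t-S$. By Lemma~\ref{lem:lev}(c),
\begin{equation}\label{eq:B}
\ell(B),\ \ell(B^\top)\le(3\rho)^2.
\end{equation}
For an admissible $H$, write $K=HD^{-1}$, which is a weighting by (I3). Since $|S_{ij}|\le|E_{ij}|$, (I3) and \eqref{eq:sparse} give
\begin{equation}\label{eq:KS}
\row{KS}\le\rho,\qquad\op{KS}\le\sqrt s\rho=\eta.
\end{equation}
The input to $\mathsf{Power}$ is $B+Z$, where $Z=\cS(G)-G$. Let $\cB$ be the dilation of $B$, and let $F=\cB(\cB^2+I)^{-1/2}$. The squared row norms of $F$ are the scores of $B$ and $B^\top$, so $\row{F}\le3\rho$. Both $G$ and $F$ are determined by earlier batches, so we may assume the conclusion of Lemma~\ref{lem:powers}.

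\medskip\noindent\emph{Step 1: the rank stays $O(r)$.} Apply Lemma~\ref{lem:max} to $A/\lambda_t$ with $u=25q$. This gives an admissible $H$ whose scores sum to at most $r+\Delta^2/\lambda_t^2\le2r$. Hence
\begin{equation}\label{eq:J}
J=\{i:H_{ii}<1\}\quad\text{satisfies}\quad|J|\le r/q.
\end{equation}
Outside $J$ we have $K_{ii}=1$. Let $U_1\Sigma_1V_1^\top$ be the part of the SVD of $B$ with singular values above $\frac1{64}$, and let $k_1$ be its rank. Then $U_1=BV_1\Sigma_1^{-1}$, so $\row{U_1}\le195\rho$ by Lemma~\ref{lem:lev}(a). The rows of $U_1$ in $J$ thus have Frobenius norm $O(\sqrt r)$. Its other rows are those of
\[(DMD'/\lambda_t+DND'/\lambda_t-KS)\,V_1\Sigma_1^{-1}.\]
So $U_1$ is the sum of three matrices: one of rank at most $r$, one of Frobenius norm $O(\sqrt r)$, and one of operator norm at most $64\eta<\frac12$. After subtracting the last, all $k_1$ singular values are at least $\frac12$. Therefore $k_1-r=O(r)$, and $k_1\le k$ by the choice of $k$. It follows that $\sigma_{k+1}(B+Z)\le\frac1{64}+\eta\le\frac1{32}$, and Lemma~\ref{lem:power} applies.

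\medskip\noindent\emph{Step 2: the new singular vectors are incoherent.} Let $Q=\binom UV$. Then $(\cB+\cZ)Q=Q\Sigma+\Xi$, where $\op{\Xi}\le\xi\le\eta\min(1,\rho)$. This implies $\op{\cB Q\Sigma^{-1}}\le2$. Hence $\cB Q\Sigma^{-1}=FY$, where $Y=(\cB^2+I)^{1/2}Q\Sigma^{-1}$ has $\op{Y}\le2+8\sqrt2\le14$. Iterating the identity $Q=FY-\Xi\Sigma^{-1}+\cZ Q\Sigma^{-1}$ gives
\[Q=\sum_{j\ge0}\cZ^j(FY-\Xi\Sigma^{-1})\Sigma^{-j}.\]
By Lemma~\ref{lem:powers}, for $a\in\{0,1\}$,
\begin{equation}\label{eq:Q}
\row{\cZ^aQ}\le\sum_{j\ge0}8^j\eta^{j+a}(42\rho+8\xi)\le100\eta^a\rho.
\end{equation}
The case $a=0$ proves (P1). Put $R=B-\bar L$ and $P=VV^\top$, so that $\bar E=R+S$. Since $RV=((B+Z)V-U\Sigma)-ZV$, Lemma~\ref{lem:power} and the case $a=1$ give
\begin{equation}\label{eq:R}
\op{R}\le\tfrac14+\eta,\qquad\row{RV}\le101\eta\rho.
\end{equation}
Also $R(I-P)=B(I-P)$, whose rows have norm at most $4\rho$ by \eqref{eq:B} and Lemma~\ref{lem:lev}(a). So $\row{R}\le5\rho$. The same argument applies to columns, which proves (P2).

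\medskip\noindent\emph{Step 3: the residual contracts in every admissible weighting.} Let $H$ be any $\lambda_t$-admissible weighting. By \eqref{eq:KS} and \eqref{eq:R}, $\op{K\bar E}\le\frac13$. By Lemma~\ref{lem:lev}(b), the matrix $KA_t=HAD'/\lambda_t$ has scores at most $(\eta\rho)^2$. We have $K\bar E(I-P)=KA_t(I-P)$. So Lemma~\ref{lem:lev}(a) and \eqref{eq:sparse} give, respectively,
\[
\row{K\bar E(I-P)}\le2\eta\rho,\qquad
\row{K\bar EV}\le\row{RV}+\sqrt s\row{KS}\row{V}\le201\eta\rho.
\]
Adding these bounds, and applying Lemma~\ref{lem:lev}(c) to $K\bar L=KA_t-K\bar E$, we get
\begin{equation}\label{eq:contract}
\row{K\bar E}\le203\eta\rho,\qquad\sqrt{\ell(K\bar L)}\le205\eta\rho.
\end{equation}
This proves (P3). None of the random events we used depends on $H$.

\medskip\noindent\emph{Step 4: the invariants are restored.} A superscript $+$ denotes the next iteration, so $E^+=2W\bar EW'$. Lemmas~\ref{lem:balance} and~\ref{lem:lev}(b) give (I1).

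If $H$ is $\lambda_{t+1}$-admissible, it is $\lambda_t$-admissible. Then \eqref{eq:contract} gives $\row{2K\bar E}\le\rho/2$ and $\ell(2K\bar L)\le\rho^2/16$. By Lemmas~\ref{lem:filter} and~\ref{lem:balance}, $K\preceq W$, that is, $H\preceq D^+$. Moreover $H(D^+)^{-1}E^+=2K\bar EW'$, whose rows have norm at most $\rho$. This is (I3).

Lowering weights cannot increase clipped norms, so Lemma~\ref{lem:filter} gives $\row{G^+},\col{G^+}\le\rho$. In particular $S^+$ is $s$-sparse. The matrix $G^+-2WRW'$ vanishes outside the supports of $S$ and $S^+$, and its rows have norm at most $11\rho$. By \eqref{eq:sparse} with $2s$ in place of $s$,
\[\op{G^+}\le2\op{R}+11\sqrt{2s}\,\rho\le\tfrac12+18\eta\le1.\]
This is (I2).

\medskip\noindent\emph{Cost.} Each iteration uses three batches. Since $\op{L^+}\le2\op{\bar L}\le2\op{B+Z}\le2\op{L}+4$, all inputs to $\mathsf{Power}$ and $\mathsf{Balance}$ have norm $O(2^T)$. Both routines therefore take $O(\Lambda+\Psi)$ rounds. As $mr^2\le qmnr$, a round costs $O(qmnr\Psi)$. Evaluating and sorting the sampled residuals fits in the same budget.
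\end{proof}

\subsection{Partial matrix completion via $\mathsf{Descent}$}\label{ssec:pmc}

\begin{corollary}\label{cor:partial}
Let $\gamma\in[r/n,1]$, and suppose $\sigma$ is given. From observations at rate $O(\frac r{\gamma n}\Psi\Lambda)$, in time $O(\frac{mr^2}\gamma\Psi\Lambda(\Lambda+\Psi))$, we can compute $\widehat M$ of rank $O(r)$ with the following property. With probability at least $1-\delta$, deleting some set of at most $\gamma n$ rows and $\gamma n$ columns from $\widehat M-M$ leaves Frobenius norm $O(\Delta)$.
\end{corollary}
\begin{proof}
Take $q=r/(\gamma n)$, and return $\widehat M=\lambda_T\bar L$ from the last scale. Delete the rows in \eqref{eq:J} and the analogous columns. By (P3), all remaining weights in $D,D'$ equal $1$, and the remaining part of $\widehat M-A$ has operator norm at most $\lambda_T=\Delta/\sqrt r$. On this submatrix, project the identity $\widehat M-M=(\widehat M-A)+N$ onto the column span of its left side. That span has dimension $O(r)$, so the Frobenius norm is at most $O(\sqrt r)\lambda_T+\Delta$.
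\end{proof}

\section{Recovering downweighted rows and columns}\label{sec:fix}

We now use balanceability to remove the weights. Throughout this section, the output of $\mathsf{Descent}$ is fixed and satisfies (P1)--(P3).

\begin{proposition}\label{prop:fix}
Suppose both spans of $M$ are $(q,\beta)$-balanceable. Algorithm~\ref{alg:fix} uses $O(\Psi^2\Lambda)$ batches and $O(qmnr\Psi^3\Lambda)$ time. With probability at least $1-\delta$, it returns $\widehat M$ of rank at most $r$ with $\fro{\widehat M-M}=O(\Delta/\beta^2)$.
\end{proposition}

The proof has three ingredients, which are assembled in Section~\ref{ssec:fix}.
\begin{enumerate}
\item Section~\ref{ssec:noise} turns the weighting of Definition~\ref{def:bal} into admissible ones.
\item Section~\ref{ssec:fill} builds, at each scale, an estimate that is accurate in all but a few directions.
\item Section~\ref{ssec:merge} merges these estimates.
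\end{enumerate}

\subsection{Admissible weightings under noise}\label{ssec:noise}

Let $\cU$ be the column span of $M$, and let $H^\star$ be its weighting from Definition~\ref{def:bal}. The variational formula gives $\ell(H^\star M/\lambda)\le q$ for every $\lambda>0$. We measure the noise at scale $\lambda$ by
\[\nu(\lambda)=\#\{j:\sigma_j(N)>\lambda\}+q\cdot\#\{\text{rows and columns of $N$ with norm}>\sqrt q\lambda\}.\]
Summing a geometric series for each singular value, row and column shows that, for every $\lambda>0$,
\begin{equation}\label{eq:nu}
\sum_{j\in\mathbb Z}(2^j\lambda)^2\,\nu(2^j\lambda)\le4\Delta^2.
\end{equation}

\begin{lemma}\label{lem:adm}
For every $\lambda>0$ there are a set $J_\lambda$ with $q|J_\lambda|\le2\nu(\lambda)$, and a $\lambda$-admissible weighting $H_\lambda\preceq H^\star$ that agrees with $H^\star$ outside $J_\lambda$.
\end{lemma}
\begin{proof}
Rescale so that $\lambda=1$. Split the SVD of $N$ as $N_>+N_\le$ at the value $1$, and let $k_1=\rank N_>$. Let $J_1$ be the set of rows of $N$ with norm above $\sqrt q$. Let $\widetilde H$ be $H^\star$ with its entries in $J_1$ set to zero.

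Apply Lemma~\ref{lem:max} to the concatenation $\widetilde H[M,N_>]$ with $u=2q$. Let $H$ be the product of the resulting weighting with $\widetilde H$, and let $J_2$ be the set of rows whose weight was lowered. Put $J=J_1\cup J_2$. Then
\[
2q|J_2|\le\sum_{i\in J}\ell_i(H[M,N_>])\le k_1+\sum_{i\in J}\ell_i(HM)\le k_1+\sum_{i\in J}\ell_i(H^\star M)\le k_1+q|J|.
\]
For the second inequality, appending $HN_>$ to $X=HM$ decreases $(XX^\top+I)^{-1}$ by a positive semidefinite matrix of rank at most $k_1$ and norm at most $1$. For the third, the sum equals $\operatorname{Tr}(I-G_0(G_0+G_J)^{-1})$, where $G_J$ is the Gram matrix of the rows in $J$, and $G_0$ is $I$ plus the Gram matrix of the other rows. Replacing $H$ by $H^\star$ fixes $G_0$ and increases $G_J$.

It follows that $q|J_2|\le k_1+q|J_1|$, so $q|J|\le2\nu(1)$. Lemma~\ref{lem:lev}(b) with $Y=\binom II$ gives $\ell(H(M+N_>))\le4q$. Finally, $\op{HN_\le}\le1$ and $\row{HN_\le}\le\row{HN}\le\sqrt q$. So $\sqrt{\ell(HA)}\le5\sqrt q$ by Lemma~\ref{lem:lev}(c).
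\end{proof}

\subsection{Filling in the matrix}\label{ssec:fill}

Fix a scale $\lambda=\lambda_t$, with output $(D,D',U\Sigma V^\top)$. Let $P=VV^\top$, and let $A'=AD'/\lambda$, in which only the columns are weighted. Our goal is to estimate $A'V$. We first describe the residual of this regression problem.

\begin{lemma}\label{lem:resid}
We have $A'(I-P)=R_1+R_2$, where $\op{R_1}\le1/\beta$, $\col{R_1}=O(\rho/\beta)$, and $\fro{R_2}=O(\Delta/(\beta\lambda))$.
\end{lemma}
\begin{proof}
Note that $A'(I-P)=D^{-1}\bar E(I-P)$. Let $Y=H^\star MD'(I-P)/\lambda$. Let $Y_1$ be $H^\star A'(I-P)$ with the rows in $J_\lambda$ set to zero, and let $Y_2=Y-Y_1$.

We first bound $Y_2$. For $i\in J_\lambda$, take the least $j\ge1$ with $i\notin J_{2^j\lambda}$. It exists because $\nu$ vanishes at large scales. The weighting $2^{-j}H_{2^j\lambda}$ is $\lambda$-admissible. So by (P3), row $i$ of $H^\star A'(I-P)$ has norm at most $2^j\rho$. By Lemma~\ref{lem:adm} and \eqref{eq:nu}, these rows have total squared norm at most
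\[\sum_{j\ge1}4^j\rho^2|J_{2^{j-1}\lambda}|=O(\Delta^2/\lambda^2).\]
Adding the contribution of $N$ gives $\fro{Y_2}=O(\Delta/\lambda)$.

Next, $Y_1=K\bar E(I-P)$, where $K\preceq I$ is $H_\lambda D^{-1}$ with its entries in $J_\lambda$ set to zero. By (P3), $\op{Y_1}\le\op{K\bar E}\le1$. By (P1) and (P2), the columns of $Y_1-KS=KR-K\bar EP$ have norm at most $105\rho$. Each column of $Y$ lies in $H^\star\cU$, so any $s$ of its coordinates carry at most a fraction $sq\le\frac12$ of its squared norm. Discarding the support of $Se_j$, we obtain
\[\|Ye_j\|_2\le\sqrt2\,(105\rho+\|Y_2e_j\|_2).\]
For every $j$ with $\|Y_2e_j\|_2>\rho$, move column $j$ of $Y_1$ into $Y_2$. By the last display, this multiplies $\fro{Y_2}$ by at most a constant and leaves $\col{Y_1}=O(\rho)$. It does not increase $\op{Y_1}$.

Let $\Theta^\star$ map $H^\star u$ to $u$ for $u\in\cU$, and vanish on $(H^\star\cU)^\perp$. Its norm is at most $1/\beta$. Take $R_1=\Theta^\star Y_1$ and $R_2=\Theta^\star Y_2+ND'(I-P)/\lambda$.
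\end{proof}

We solve the regression problem by residual correction with fresh samples, as in the golfing scheme \cite{Gro11}. The routine $\mathsf{Complete}(A',V)$ starts from $\widehat C=0$, and performs $1+\lceil2\log_2(\sigma/\Delta)\rceil$ updates
\[\widehat C\gets\widehat C+\cS(A'-\widehat CV^\top)V.\]

\begin{lemma}\label{lem:complete}
The output satisfies $A'V-\widehat C=Z_1+Z_2$, where $\op{Z_1}\le1/\beta$ w.h.p., and $\E\fro{Z_2}^2=O(\Delta^2/(\Psi\beta^2\lambda^2))$.
\end{lemma}
\begin{proof}
For the current batch, define the linear map $\mathcal E(X)=(X-\cS(X))V$. An update replaces the error $Z=A'V-\widehat C$ by $\mathcal E(R_1+R_2+ZV^\top)$. So we may start from $Z_1=0$ and $Z_2=A'V$, and update $Z_a\gets\mathcal E(R_a+Z_aV^\top)$ for $a=1,2$. Let $v_j$ be the rows of $V$, and let $\omega_{ij}$ be the sampling indicators. Then
\[\mathcal E(X)=\sum_{i,j}(1-\omega_{ij}/p_0)X_{ij}\,e_iv_j^\top.\]

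Suppose $\op{Z_1}\le1/\beta$. Then $X=R_1+Z_1V^\top$ has $\op{X}\le2/\beta$ and $\col{X}=O(\rho/\beta)$. Each summand has norm at most $\col{X}\row{V}/p_0=O(\rho^2/(\beta p_0))$. The two variances are at most
\[
\frac{\row{X}^2\row{V}^2}{p_0}\qquad\text{and}\qquad\frac1{p_0}\Big\|\sum_j\|Xe_j\|_2^2\,v_jv_j^\top\Big\|_{\mathrm{op}}\le\frac{\col{X}^2}{p_0},
\]
and both are $O(\rho^2/(\beta^2p_0))$. By Bernstein's inequality, w.h.p.\ $\op{Z_1}\le1/\beta$ after the update.

For any fixed $X$, we have $\E\fro{\mathcal E(X)}^2\le\row{V}^2\fro{X}^2/p_0\le\fro{X}^2/(4\Psi)$. So an update takes $z=\E\fro{Z_2}^2$ to at most $(\fro{R_2}^2+z)/(2\Psi)$. After $j$ updates, $z\le\fro{R_2}^2/\Psi+(2\Psi)^{-j}\sigma^2/\lambda^2$, which gives the claim.
\end{proof}

Let $\widehat C'=\mathsf{Complete}(A^\top D/\lambda,U)$ be the transposed estimate, with errors $Z_1',Z_2'$. Our estimate of $M$ at this scale is $X_t$, and $k_t$ will bound the number of spoiled directions:
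\begin{equation}\label{eq:Xt}
X_t=\lambda\,\widehat C\,\Sigma^{-1}\widehat C'^\top,\qquad k_t=\nu(\lambda)+\beta^2\fro{Z_2}^2+\beta^2\fro{Z_2'}^2.
\end{equation}

\begin{lemma}\label{lem:scale}
There is a universal constant $C_2$ such that, if $\op{Z_1},\op{Z_1'}\le1/\beta$, then $X_t-M$ is the sum of a matrix of operator norm at most $C_2\lambda/\beta^2$ and a matrix of rank at most $C_2k_t$.
\end{lemma}
\begin{proof}
Rescale so that $\lambda=1$, and write $H=H_\lambda$ and $J=J_\lambda$. Write $X\approx_xY$ if $X-Y$ is the sum of a matrix of operator norm $O(x)$ and a matrix of rank at most a constant times $k_t$. Splitting SVDs shows that $N\approx_10$ and $Z_2\approx_{1/\beta}0$.

Every row of an orthonormal basis of $H^\star\cU$ has squared norm at most $q$. So the quadratic form $y\mapsto\sum_{i\in J}y_i^2$ has trace at most $q|J|$ on $H^\star\cU$. It is therefore at most $\frac12\|y\|_2^2$ on a subspace $H^\star\cU_0$, where $\cU_0\subseteq\cU$ has codimension at most $2q|J|\le4k_t$. For $u\in\cU_0$ we have $\|Hu\|_2\ge\beta\|u\|_2/\sqrt2$. Hence there is a matrix $\Theta$ with $\op{\Theta}\le\sqrt2/\beta$ and $\Theta Hu=u$ on $\cU_0$. In particular,
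\begin{equation}\label{eq:theta}
\rank(M-\Theta HM)\le4k_t,\qquad A\approx_{1/\beta}\Theta HA.
\end{equation}
Let $\Phi=\Theta HD^{-1}U$, which has norm $O(1/\beta)$. By Lemma~\ref{lem:complete}, \eqref{eq:theta} and (P3),
\[
\widehat C\approx_{1/\beta}AD'V\approx_{1/\beta}\Theta HAD'V=\Theta HD^{-1}(\bar L+\bar E)V\approx_{1/\beta}\Phi\Sigma.
\]
Define $H'$, $\Theta'$ and $\Phi'=\Theta'H'D'^{-1}V$ in the same way for the row span. Then $\widehat C=\Phi\Sigma+F$ and $\widehat C'=\Phi'\Sigma+F'$, with $F,F'\approx_{1/\beta}0$. Since $\op{\Sigma^{-1}}\le8$,
\[
X_t=\Phi\Sigma\Phi'^\top+F\Phi'^\top+\Phi F'^\top+F\Sigma^{-1}F'^\top\approx_{1/\beta^2}\Phi\Sigma\Phi'^\top.
\]
Finally, substitute $\bar L=DAD'-\bar E$, and use (P3), then $N\approx_10$ and \eqref{eq:theta} on both sides:
\[
\Phi\Sigma\Phi'^\top=\Theta HD^{-1}\bar LD'^{-1}H'\Theta'^\top\approx_{1/\beta^2}\Theta HAH'\Theta'^\top\approx_{1/\beta^2}M.\qedhere
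\]
\end{proof}

\subsection{Merging scales}\label{ssec:merge}

The low-rank error in Lemma~\ref{lem:scale} can be arbitrarily large. We cap it by comparing with the previous scale. Put $\theta_t=C_2\lambda_t/\beta^2$. Given $X_{t_0},\dots,X_T$, let $Y_t$ be $X_t-X_{t-1}$ with all singular components above $3\theta_t$ deleted. The routine $\mathsf{Merge}$ returns a best rank-$r$ approximation $\widehat M$ of $X=X_{t_0}+\sum_{t>t_0}Y_t$.

\begin{lemma}\label{lem:merge}
Suppose $X_t=M+F_t+K_t$ for $t_0\le t\le T$, where $\op{F_t}\le\theta_t$, $\rank K_t=n_t$, and $n_{t_0}=0$. Then $\fro{\widehat M-M}^2=O(r\theta_T^2+\sum_tn_t\theta_t^2)$.
\end{lemma}
\begin{proof}
We have $\op{F_t-F_{t-1}}\le3\theta_t$. By Weyl's inequality, at most $n_t+n_{t-1}$ components are deleted in forming $Y_t$. So $\Xi_t=Y_t-(F_t-F_{t-1})$ has rank at most $2(n_t+n_{t-1})$ and operator norm at most $6\theta_t$. For $t\le t'$, duality between the trace and operator norms gives
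\[|\langle\Xi_t,\Xi_{t'}\rangle|\le72(n_t+n_{t-1})\theta_t^2\,2^{t-t'}.\]
Hence $\Xi=\sum_t\Xi_t$ has $\fro{\Xi}^2=O(\sum_tn_t\theta_t^2)$. By telescoping, $X=M+F_T+\Xi$. Expanding $\fro{X-\widehat M}^2\le\fro{X-M}^2$ now yields
\[\fro{\widehat M-M}^2\le2\langle F_T+\Xi,\widehat M-M\rangle\le2\big(\sqrt{2r}\,\theta_T+\fro{\Xi}\big)\fro{\widehat M-M}.\qedhere\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fix}}\label{ssec:fix}

\begin{algo}[$\mathsf{Fix}$]\label{alg:fix}
Let $t_0$ be the largest $t$ with $\lambda_t\ge C_1\Delta$.
\begin{enumerate}
\item Compute $X_{t_0},\dots,X_T$ by \eqref{eq:Xt}, and apply $\mathsf{Merge}$ to obtain a candidate.
\item Repeat this an odd number $\Theta(\Psi)$ of times with fresh batches. Return a candidate whose median Frobenius distance to all the candidates is smallest.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Proposition~\ref{prop:fix}]
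Consider one repetition. It uses $O(\log(2C_1r))=O(\Psi)$ scales. By Lemma~\ref{lem:complete}, the hypothesis of Lemma~\ref{lem:scale} holds w.h.p.\ at each of them, and
\[\E k_t\le\nu(\lambda_t)+O\big(\Delta^2/(\Psi\lambda_t^2)\big).\]
By \eqref{eq:nu}, $\E k_{t_0}=O(1/C_1^2)$, with a constant that does not depend on $C_1$. Fix $C_1$ so large that $C_2k_{t_0}<1$ with probability at least $0.97$. In that event, the low-rank error at scale $t_0$ is zero.

Again by \eqref{eq:nu}, $\E\sum_{t\ge t_0}\lambda_t^2k_t=O(\Delta^2)$. By Markov's inequality, the sum is $O(\Delta^2)$ with probability at least $0.97$. Since $r\lambda_T^2=\Delta^2$, Lemmas~\ref{lem:scale} and~\ref{lem:merge} show that the candidate has error at most some $\epsilon_0=O(\Delta/\beta^2)$ with probability at least $0.9$.

By Chernoff, with probability at least $1-\delta$ a majority of the candidates have error at most $\epsilon_0$. Each of these has median distance at most $2\epsilon_0$. The returned candidate is then within $2\epsilon_0$ of a majority, and so within $3\epsilon_0$ of $M$.

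There are $O(\Psi^2\Lambda)$ updates in calls to $\mathsf{Complete}$. Each uses one batch and $O(qmnr\Psi)$ time. A call to $\mathsf{Merge}$ handles matrices of rank $O(r\Psi)$ and takes $O(mr^2\Psi^2)$ time. Each distance takes $O(mr^2)$ time.
\end{proof}

\section{Matrix completion algorithms}\label{sec:algos}

\subsection{Estimating the norm}

It remains to find the bound $\sigma$ that we have assumed so far.

\begin{lemma}\label{lem:norm}
Suppose the column span of $M$ is $(q,\beta)$-balanceable. Let $A_\Omega$ be the entries observed at rate $p_1=\min(1,4q\log(m/\delta))$, and set
\[\sigma=\frac{2(\fro{A_\Omega}+\Delta)}{\beta\sqrt{p_1}}+\Delta.\]
Then $\sigma=O(m(\op{M}+\Delta)/\beta)$. With probability at least $1-\delta$, also $\sigma\ge\max(\fro{A},\Delta)$.
\end{lemma}
\begin{proof}
The upper bound follows from $p_1\ge1/n$ and $\fro{A_\Omega}\le\sqrt n\op{M}+\Delta$. For a column $v$ of $M$, the vector $y=H^\star v$ satisfies $\|y\|_\infty^2\le q\|y\|_2^2$. By Chernoff, except with probability $\delta/m$, its sampled coordinates have squared norm at least $p_1\|y\|_2^2/4\ge p_1\beta^2\|v\|_2^2/4$. Since $H^\star\preceq I$, summing over the columns gives $\beta\sqrt{p_1}\fro{M}/2\le\fro{M_\Omega}\le\fro{A_\Omega}+\Delta$.
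\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $m\ge\max(n,3)$, $q\in[r/n,1]$, $\beta\in(0,1]$, $\Delta>0$ and $\delta\in(0,1)$. Let $M\in\R^{m\times n}$ have rank at most $r$ and $(q,\beta)$-balanceable row and column spans, and let $\fro{N}\le\Delta$. Put
\[\Lambda_\star=\log\frac{m(\op{M}+\Delta)}{\beta\Delta},\qquad\Psi_\star=\log\frac{m\Lambda_\star}\delta.\]
There is an algorithm that takes $(r,q,\beta,\Delta,\delta)$ and one observation of $M+N$ at rate $\min(1,C'q\Psi_\star^3\Lambda_\star)$, for a universal constant $C'$. With probability at least $1-\delta$, it runs in time
\[O\big(qmnr\,(\Psi_\star^3\Lambda_\star+\Psi_\star\Lambda_\star^2)\big)\]
and returns a factored matrix $\widehat M$ of rank at most $r$ with $\fro{\widehat M-M}=O(\Delta/\beta^2)$.
\end{theorem}
\begin{proof}
Split the observation into two independent ones. Use the first to compute $\sigma$ by Lemma~\ref{lem:norm}, so that $\Lambda=O(\Lambda_\star)$ and $\Psi=O(\Psi_\star)$. Split the second into $O(\Psi^2\Lambda)$ batches, and run $\mathsf{Descent}$ followed by $\mathsf{Fix}$. The theorem follows from Lemma~\ref{lem:norm} and Propositions~\ref{prop:descent} and~\ref{prop:fix}, each used with failure probability $\delta/3$.
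\end{proof}

Combining Theorem~\ref{thm:main} with Lemma~\ref{lem:classes} gives our improvement of \eqref{eq:old}.

\begin{corollary}\label{cor:standard}
Let $M$ have rank $r$, and let $\fro{N}\le\Delta$. Set $\chi=1/\alpha$ if the spans of $M$ are $(\alpha,\beta)$-regular, and $\chi=\min(1/\alpha,\mu/\beta^2)$ if they are $(\alpha,\beta,\mu)$-standard. With probability at least $1-\delta$, we can recover $M$ to Frobenius error $O(\Delta/\beta^2)$ from $\tO(\chi mr)$ random entries of $M+N$, in $\tO(\chi mr^2)$ time. For $\mu$-incoherent spans, the same holds with $\chi=\mu$ and $\beta=1$.
\end{corollary}

Finally, we compare our algorithm with arbitrary estimators on a single instance. The competitor has a much easier task than we do, since it only has to detect changes to one row or column of a known matrix.

\begin{definition}\label{def:rec}
Let $p\in(0,1]$ and $\Gamma\ge1$. A rank-$r$ matrix $M$ is \emph{$(p,\Gamma)$-recoverable} if there are $\Delta_0>0$ and an estimator, possibly depending on $M$, with the following property. Let $M'$ be any matrix of rank at most $r$ that differs from $M$ in only one row or one column, and let $\fro{N}\le\Delta_0$. Given $M'+N$ at rate $p$, the estimator recovers $M'$ to Frobenius error $\Gamma\Delta_0$ with probability at least $0.9$.
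\end{definition}

\begin{proposition}\label{prop:necessary}
Both spans of a $(p,\Gamma)$-recoverable rank-$r$ matrix are $(32p,\beta)$-balanceable, for an explicit $\beta=(m\Gamma)^{-O(\log(2r))}$.
\end{proposition}

The proof is in Appendix~\ref{app:lower}.

\begin{corollary}\label{cor:instance}
There is an algorithm that takes $(r,p,\Gamma,\epsilon,\delta)$, and recovers every $(p,\Gamma)$-recoverable rank-$r$ matrix $M$ to Frobenius error $\epsilon$ with probability at least $1-\delta$. It uses $\tO(pmn)$ random noiseless entries and $\tO(pmnr)$ time. Here $\tO$ hides a fixed power of $\log(m\Gamma(1+\op{M}/\epsilon)/\delta)$.
\end{corollary}
\begin{proof}
Take $\beta$ from Proposition~\ref{prop:necessary}, and let $q=\min(1,32p)$. The weighted row span has an orthonormal basis whose $n$ rows have squared norm at most $q$, so $q\ge r/n$. Apply Theorem~\ref{thm:main} with $N=0$ and with $\Delta$ a small constant times $\epsilon\beta^2$.
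\end{proof}

With noise, the same argument gives amplification $(m\Gamma)^{O(\log(2r))}$. We do not claim to match the competitor's factor $\Gamma$.

\appendix
\section{Necessity of balanceability and lower bounds}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
If $32p\ge1$, take $H=I$. Otherwise, let $B$ be an orthonormal basis of the column span. Write $b_i$ for its rows and $B_S$ for its restriction to the rows in $S$. The row span is handled in the same way.

\medskip\noindent\emph{There are many disjoint well-conditioned sets of rows.} Put $a=20\Gamma\Delta_0$, $b=\Delta_0/(10\sqrt m)$ and $\gamma=(b/a)^2$. Take
\[M'=M+Bge_1^\top,\qquad N=ze_1^\top,\]
with independent $g\sim\mathcal N(0,a^2I_r)$ and $z\sim\mathcal N(0,b^2I_m)$. By Markov's inequality, $\fro{N}\le\Delta_0$ with probability at least $0.99$. So the estimator succeeds with probability at least $0.89$.

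Let $S$ be the set of observed rows in column $1$. Given the observations, $g$ is Gaussian with covariance $(a^{-2}I+b^{-2}B_S^\top B_S)^{-1}$. Call $S$ \emph{good} if $B_S^\top B_S\succeq\gamma I$. If $S$ is not good, some direction has conditional variance at least $a^2/2$. The conditional success probability is then at most $2\Gamma\Delta_0/(\sqrt\pi a)<0.06$. Hence $S$ is good with probability at least $\frac12$.

Now put each row independently into at most one of $\lfloor1/p\rfloor$ groups, choosing each group with probability $p$. By averaging, there exist at least $1/(4p)$ disjoint good sets. In particular $p\ge1/(4m)$.

\medskip\noindent\emph{Such sets force balanceability.} Let $u=16p$, $j=\lfloor\log_2r\rfloor+1$ and $\beta^2=\frac12(u\gamma/2)^j$. Apply Lemma~\ref{lem:max} to $B/\beta$ with threshold $u$, obtaining $H$. Put $w_i=H_{ii}^2$ and $G=B^\top H^2B+\beta^2I$. Let $f(x)$ be the number of eigenvalues of $G$ strictly below $x$. We claim that
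\[f(u\gamma x/2)\le f(x)/2\qquad\text{for }0<x\le1.\]

Call row $i$ \emph{light} if $w_i<ux/2$. A light row has $w_i<1$, so its score $w_ib_i^\top G^{-1}b_i$ equals $u$. Expand this score in the eigenbasis of $G$. Eigenvalues at least $x$ contribute at most $w_i/x<u/2$. Each smaller eigenvalue contributes at most $1$ in total over all rows. So there are at most $2f(x)/u$ light rows, and some good set contains at most $8pf(x)/u=f(x)/2$ of them. Every $v$ orthogonal to these light rows satisfies $v^\top Gv\ge(ux/2)\gamma\|v\|_2^2$. The claim follows from the min-max principle.

Starting from $f(1)\le r$ and applying the claim $j$ times gives $G\succeq2\beta^2I$. Thus $\|HBx\|_2\ge\beta\|x\|_2$ for all $x$, and \eqref{eq:ridge} finishes the proof.
\end{proof}

\begin{proposition}\label{prop:lower}
There is a universal $c>0$ such that the following hold for every estimator that observes at rate $p$.
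\begin{enumerate}
\item[(a)] Let $n\ge2$, $\alpha\le\frac14$ and $\beta,p\le\frac12$. For some rank-one $M$ with $(\alpha,\beta)$-regular spans and some $\fro{N}\le\Delta$, the error is at least $\Delta/(16\beta^2)$ with probability at least $\frac14$.
\item[(b)] Let $\alpha\le c$, $r\le c\alpha n$ and $p\le cr/(\alpha n)$. For some rank-$r$ $M$ with $(\alpha,\frac15)$-regular spans and $\op{M}\le2$, the error exceeds $c/\sqrt r$ with probability at least $\frac12$, even without noise.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) By scaling, assume $\Delta=4\beta^2$. Let $x\in\R^m$ and $y\in\R^n$ be unit vectors that vanish on the first coordinate and are constant on the others. Consider
\[M=(e_1+2\beta x)(e_1+2\beta y)^\top,\qquad M'=\tfrac12(e_1+4\beta x)(e_1+4\beta y)^\top.\]
Deleting an $\alpha$ fraction of coordinates leaves at least half of the squared norm of $x$ or $y$. So each of the four factors keeps a fraction at least $2\beta^2/(1+4\beta^2)\ge\beta^2$ of its squared norm, and all spans are $(\alpha,\beta)$-regular.

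With $N=4\beta^2xy^\top$, we have $M'=M+N-\frac12e_1e_1^\top$. With probability at least $\frac12$, entry $(1,1)$ is not observed, and then $M+N$ and $M'$ give identical observations. Since $\fro{M-M'}\ge\frac12$, the error is at least $\frac14=\Delta/(16\beta^2)$ with probability at least $\frac14$ on one of these two inputs.

(b) By \cite[Appendix A]{KLLST23}, there is a universal $\alpha_0>0$ such that $\R^d$ contains an $(\alpha_0,\frac13)$-regular subspace of dimension $r$ whenever $d/r$ is a large enough constant. Let $U$ be an orthonormal basis of one in $\R^m$. Let $V$ be an orthonormal basis of one in $\R^d$, for $d=\lceil\alpha n/\alpha_0\rceil\le n$, padded with zero rows to have $n$ rows. Both spans are $(\alpha,\frac13)$-regular.

Let $M=(U+e_1g^\top)V^\top$ with $g\sim\mathcal N(0,10^{-4}I_r/r)$. With probability at least $0.99$, $\|g\|_2\le0.1$. In that case $\op{M}\le1.1$, and the column span is regular with parameter $(\frac13-0.1)/1.1\ge\frac15$.

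The expected number of observations among the first $d$ entries of row $1$ is $pd\le r/10$, for small $c$. With probability at least $0.9$ there are fewer than $r$. Then some component of $g$, of standard deviation $1/(100\sqrt r)$, is independent of the observations. So the error is at most $c/\sqrt r$ with probability at most $0.1+O(c)$. For small $c$, some $g$ with $\|g\|_2\le0.1$ gives the claim.
\end{proof}

\section{Approximate singular value thresholding}\label{app:power}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
If $k\ge n$, threshold an exact SVD at $\frac18$. Otherwise we use randomized subspace iteration; see \cite{HMT11}. Let $G\in\R^{m\times k}$ be standard Gaussian, and let $\Pi$ project onto the range of $(XX^\top)^jG$. Return the part $U\Sigma V^\top$ of the SVD of $\Pi X$ with singular values at least $\frac18$. Then $X^\top U=X^\top\Pi U=V\Sigma$.

Let $U_k$ hold the top $k$ left singular vectors of $X$, and let $U_1$ hold those with singular value above $\frac1{16}$. For a column $u=U_ke_a$ of $U_1$, the vector
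\[\sigma_a(X)^{-2j}(XX^\top)^jG(U_k^\top G)^{-1}e_a\]
lies in the range of $\Pi$, and is within $4^{-j}\op{G}\op{(U_k^\top G)^{-1}}$ of $u$. A standard Gaussian $k\times k$ matrix has least singular value at most $x$ with probability $O(x\sqrt k)$. So the product of the two norms is $e^{O(\Psi)}$ w.h.p. Thus some $j=O(\log(\kappa/\xi)+\Psi)$ ensures
\[\zeta:=\op{(I-\Pi)U_1}\le\xi/(100\kappa^2).\]
It follows that $\op{X-U\Sigma V^\top}\le\op{(I-\Pi)X}+\frac18\le\zeta\kappa+\frac1{16}+\frac18\le\frac14$.

Let $\Pi_2=I-U_1U_1^\top$ and $y=\op{\Pi_2U}$. Then $\op{\Pi_2\Pi U_1}\le\zeta$ and $\op{\Pi_2XX^\top U}\le y/256$. Insert $I=U_1U_1^\top+\Pi_2$ after $\Pi$ in the identity $U=\Pi XX^\top U\Sigma^{-2}$. This gives $y\le64(\zeta\kappa^2+y/256)$, so $y\le86\zeta\kappa^2$. In the same way,
\[\op{XV-U\Sigma}=\op{(I-\Pi)XX^\top U\Sigma^{-1}}\le8(\zeta\kappa^2+y/256)\le\xi.\qedhere\]
\end{proof}

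\end{document}
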